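\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
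\newcommand{\bR}{\mathbf R}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\h}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Convergence rates of a discrete feedback control for mean-field linear quadratic problems without uniform convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Riccati based Euler discretization, with step size $\tau$, of mean-field linear quadratic problems with constant coefficients and controlled diffusion. The weights may be singular or indefinite. We assume that the value is finite for every square integrable initial state. After a multiple of $\tau$ is added to the control weight, the cost of the discrete feedback control is within $O(\tau^{1-\eta})$ of the minimum, for every $\eta>0$, whenever an optimal control exists. No regularity of that control is required. If the problem is coercive with constant $\delta>0$ and $\tau\lesssim\delta$, no regularization is needed, and the squared $L^2$ error of the control is $O(\tau\delta^{-2-\eta})$. For fixed $\delta>0$, the means of the state and of the control converge with order one, for arbitrary diffusion coefficients. Examples show that the regularization cannot be omitted and that the powers of $\tau$ and $\delta$ in the first two estimates are optimal up to $\eta$.
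\end{abstract}

\noindent{\bf Keywords:} Convergence rate, mean-field linear quadratic problem, singular and indefinite weights, Riccati equation, regularization

\medskip
\noindent{\bf AMS 2020 subject classification:} 93E20, 49N10, 93B52, 49M25

\section{Introduction}

This paper deals with the temporal discretization of linear quadratic (LQ) control problems for mean-field stochastic differential equations, when the control is cheap, free, or weighted by an indefinite matrix.

The continuous-time theory covers these cases. Yong \cite{Yong} solved the problem with positive definite control weights by means of two Riccati equations. Sun \cite{Sun}, building on \cite{SLY}, extended the solution to uniformly convex costs. For merely convex costs he obtained a minimizing family by adding $\eps\|u\|^2$ to the cost. In that case an optimal control may exist although the Riccati equations produce no optimal feedback \cite{SunWang}. A recent treatment of degenerate stochastic LQ problems is \cite{ZYM}.

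The numerical theory is more restrictive. The closest work is that of Wang \cite{Wang}, who analyzed a Riccati based Euler scheme for nonnegative state weights and positive definite control weights. The main theorem of \cite{Wang} gives order $1/2$ for the optimal pair and for its mean, and order $1$ for the mean if the diffusion does not depend on the state. The dependence of the constants on the control weights is not quantified there. Prohl and Wang \cite{PW} treat the stochastic heat equation with unit control weight. Reisinger, Stockinger, Tsianni and Zhang \cite{RSTZ} consider linear--convex mean-field problems with strongly convex cost and uncontrolled diffusion, and obtain order $1/2$ for the value and $1/4$ for the control. They also prove order $1$ for the value of general problems whose value functions are sufficiently smooth. For bounded Lipschitz data without convexity or smoothness, piecewise constant controls approximate the value with order $1/4$ \cite{JPR}; see \cite{BCLR} for this order in a McKean--Vlasov setting. We know of no rate for general stochastic LQ problems without uniform convexity, even in the absence of mean-field terms.

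Let $W$ be a one-dimensional Brownian motion on a complete probability space. Let $\cF_0$ be a $\sigma$-field which is independent of $W$ and carries a random variable $\zeta$ of mean $0$ and variance $1$. Let $\mathbb F=\{\cF_t\}$ be the augmented filtration generated by $\cF_0$ and $W$. For $\xi\in L^2(\cF_0;\R^n)$ and $u\in\cU:=L^2_{\mathbb F}(0,T;\R^m)$, consider
\begin{equation}\label{sde}
\left\{\begin{aligned}
&\rd x=(Ax+\bar A\E x+Bu+\bar B\E u)\rd t+(Cx+\bar C\E x+Du+\bar D\E u)\rd W,\\
&x(0)=\xi,
\end{aligned}\right.
\end{equation}
with the cost $\cJ(\xi;u)=\cQ(x,u)$, where
\begin{align*}
\cQ(x,u)=\E\Big\{&\int_0^T\big(\langle Qx,x\rangle+\langle\bar Q\E x,\E x\rangle+\langle Ru,u\rangle+\langle\bar R\E u,\E u\rangle\big)\rd t\\
&+\langle Gx(T),x(T)\rangle+\langle\bar G\E x(T),\E x(T)\rangle\Big\}.
\end{align*}
All coefficients are constant matrices, and the weights are symmetric. Put $V(\xi)=\inf_{u\in\cU}\cJ(\xi;u)$.

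\medskip
\noindent{\bf Problem (MF-LQ).} Given $x_0\in\R^n$, find $u^*\in\cU$ with $\cJ(x_0;u^*)=V(x_0)$.
\medskip

Our only standing hypothesis is that $V(\xi)>-\infty$ for every $\xi$. Let $u_\tau$ be the discrete feedback control computed with the control weight increased by a suitable multiple of the step size $\tau$. We prove that, if Problem (MF-LQ) has a solution $u^*$, then
\begin{equation}\label{intro}
\cJ(x_0;u_\tau)-V(x_0)\le\cC_\eta\,\tau^{1-\eta}\Big(|x_0|^2+\E\int_0^T|u^*|^2\rd t\Big)\qquad\forall\,\eta\in(0,1).
\end{equation}
The left side is the squared error in the energy seminorm. Thus the order $1/2$ of \cite{Wang} persists in this seminorm, with an arbitrarily small loss, without any coercivity. For uniformly convex problems we determine how the $L^2$ error depends on the coercivity constant. For these problems we also raise the order for the means to $1$ without the condition $C=\bar C=0$, which needs only classical arguments. All this is collected in Theorem \ref{main}.

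The difficulty in \eqref{intro} is that the feedback gains need not stay bounded as the regularization vanishes, so Gronwall's inequality for the closed-loop system gives no information. The proof has three steps. First, we compare the continuous and the discrete cost on controls that are multi-affine in the Brownian increments. Second, we dominate the difference Riccati equation by a differential one whose noise term is shifted in time by $\theta=\tau$. Third, we move $\theta$ from $0$ to $\tau$. The derivative of the value in $\theta$ is bounded by a weighted quadratic variation of the optimal control. The main new estimate, Lemma \ref{key}, bounds this quantity almost independently of the coercivity.

Section \ref{pre} contains the assumption, the scheme and its basic properties. Section \ref{rate} proves the rates, states the algorithm, and gives four examples on sharpness.

\section{Preliminaries}\label{pre}

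\subsection{Notations and the assumption on Problem (MF-LQ)}

We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $\|\cdot\|$ for that of $L^2((0,T)\times\Omega)$. In matrix expressions a scalar stands for a multiple of the identity. For a symmetric matrix $Y$ we put $Y[x]=\langle Yx,x\rangle$, and $Y[\sigma]=Y[\sigma_1]+Y[\sigma_2]$ if $\sigma=(\sigma_1,\sigma_2)$ is a pair of vectors. Set $\h A=A+\bar A$, and likewise for the other coefficients. The mesh is $t_k=k\tau$ with $\tau=T/N\le1$. Further, $\Delta_{k+1}W=W(t_{k+1})-W(t_k)$ and $\E_k=\E(\,\cdot\,|\cF_{t_k})$.

We assume the following throughout.

\medskip
\noindent{\bf (H)} There are $\delta\in[0,1]$ and $M\ge0$ such that
\[
\cJ(\xi;u)\ge\delta\|u\|^2-M\E|\xi|^2\qquad\forall\,\xi\in L^2(\cF_0;\R^n),\ u\in\cU .
\]

The value $\delta=0$ is allowed. The constants $\cC,c_0,c_1,c_2,\kappa$ below depend only on $n,m,T,M$ and an upper bound for the norms of the coefficients. \emph{They do not depend on $\delta$, on $\tau$ or on the regularization.} Any further dependence is shown by a subscript. The constant $\cC$ may change from line to line. We often use the standard bound
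\begin{equation}\label{apriori}
\sup_{t\le T}\E|x(t)|^2\le\cC\big(\E|\xi|^2+\|u\|^2\big).
\end{equation}

\begin{remark}\label{remH}
(1) If $Q,\h Q,G,\h G\ge0$ and $R,\h R\ge\delta$, then (H) holds with $M=0$. The assumption of \cite{Wang} is this condition with some $\delta>0$.

(2) Write $\cJ(\xi;u)=\cJ(0;u)+2\beta(\xi,u)+\cJ(\xi;0)$ with a bounded bilinear form $\beta$. By Young's inequality, (H) holds with some $\delta>0$ exactly when $\cJ(0;\cdot)$ is uniformly convex on $\cU$. The optimal control then exists and is unique.

(3) (H) holds with $\delta=0$ exactly when $V(\xi)>-\infty$ for all $\xi$. Indeed, finiteness gives $\cJ(0;u)\ge0$ and $\beta(\xi,u)^2\le(\cJ(\xi;0)-V(\xi))\cJ(0;u)$. Apply the uniform boundedness principle to the functionals $\beta(\cdot,u)$ with $\cJ(0;u)\le1$. This yields $\beta(\xi,u)^2\le M'\cJ(0;u)\E|\xi|^2$ for some $M'$, and (H) follows.
\end{remark}

If $u^*$ is optimal for $x_0$, the first variation vanishes at $u^*$. Hence
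\begin{equation}\label{gap}
\cJ(x_0;u)-V(x_0)=\cJ(0;u-u^*)\ge\delta\|u-u^*\|^2\qquad\forall\,u\in\cU.
\end{equation}

As in \cite{Yong}, we separate fluctuations and means by setting $\bx=(x-\E x,\E x)$ and $\bu=(u-\E u,\E u)$. Let $\bA=\diag(A,\h A)$, and define $\bB,\bQ,\bR,\bG$ in the same way. Put
\[
\bC_1=\begin{pmatrix}C&0\\0&0\end{pmatrix},\quad
\bC_2=\begin{pmatrix}0&\h C\\0&0\end{pmatrix},\quad
\bD_1=\begin{pmatrix}D&0\\0&0\end{pmatrix},\quad
\bD_2=\begin{pmatrix}0&\h D\\0&0\end{pmatrix}.
\]
Fix a regularization parameter $\eps\in[0,1]$ and set
\[
\mu=\delta+\eps\in[0,2].
\]
For $x\in\R^{2n}$, $v\in\R^{2m}$, symmetric matrices $Y,Z$ and $\lambda\ge0$, define
\begin{gather*}
b(x,v)=\bA x+\bB v,\qquad\sigma_i(x,v)=\bC_ix+\bD_iv,\qquad q(x,v)=\bQ[x]+(\bR+\eps)[v],\\
\cH_\lambda(Y,Z;x,v)=2\langle Yx,b(x,v)\rangle+Z[\sigma(x,v)]+q(x,v)+\lambda(|x|^2+|v|^2).
\end{gather*}
Equation \eqref{sde} becomes $\rd\bx=b(\bx,\bu)\rd t+(\sigma_1+\sigma_2)(\bx,\bu)\rd W$. Here $\sigma_1(\bx,\bu)$ is centered and $\sigma_2(\bx,\bu)$ is deterministic, so their cross terms have mean zero. For any symmetric $C^1$ function $Y$ with $Y(T)=\bG$, It\^o's formula therefore gives
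\begin{equation}\label{square}
\cJ(\xi;u)+\eps\|u\|^2+\lambda(\|x\|^2+\|u\|^2)=\E Y(0)[\bx(0)]+\E\int_0^T\big(Y'[\bx]+\cH_\lambda(Y,Y;\bx,\bu)\big)\rd t.
\end{equation}

\subsection{Temporal discretization of regularized MF-LQ problems}

For an adapted step control $u$, the Euler state is the step process $x_\tau$ defined by $x_\tau(0)=\xi$ and
\begin{equation}\label{euler}
\begin{aligned}
x_\tau(t_{k+1})=x_\tau(t_k)&+\tau(Ax_\tau+\bar A\E x_\tau+Bu+\bar B\E u)(t_k)\\
&+(Cx_\tau+\bar C\E x_\tau+Du+\bar D\E u)(t_k)\,\Delta_{k+1}W.
\end{aligned}
\end{equation}
The discrete cost is $\cJ_\tau(\xi;u)=\cQ(x_\tau,u)$. The difference Riccati equations for $\cJ_\tau+\eps\|u\|^2$ (cf.\ \cite{ELN}) are $P_N=G$, $\Pi_N=\h G$ and
\begin{equation}\label{dre}
\left\{\begin{aligned}
P_k&=(I+\tau A)^\top P_{k+1}(I+\tau A)+\tau\big(Q+C^\top P_{k+1}C-(H^1_k)^\top(W_k^1)^{-1}H^1_k\big),\\
\Pi_k&=(I+\tau\h A)^\top\Pi_{k+1}(I+\tau\h A)+\tau\big(\h Q+\h C^\top P_{k+1}\h C-(H^2_k)^\top(W_k^2)^{-1}H^2_k\big),
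\end{aligned}\right.
\end{equation}
where
\begin{align*}
W_k^1&=R+\eps+\tau B^\top P_{k+1}B+D^\top P_{k+1}D,&H_k^1&=B^\top P_{k+1}(I+\tau A)+D^\top P_{k+1}C,\\
W_k^2&=\h R+\eps+\tau\h B^\top\Pi_{k+1}\h B+\h D^\top P_{k+1}\h D,&H_k^2&=\h B^\top\Pi_{k+1}(I+\tau\h A)+\h D^\top P_{k+1}\h C.
\end{align*}
The \emph{discrete feedback control} is the step process determined by \eqref{euler} and
\begin{equation}\label{fb}
u_\tau(t_k)=-(W_k^1)^{-1}H_k^1\big(x_\tau(t_k)-\E x_\tau(t_k)\big)-(W_k^2)^{-1}H_k^2\,\E x_\tau(t_k).
\end{equation}
If $W^1_k,W^2_k>0$, then \eqref{dre} says that $\bP_k=\diag(P_k,\Pi_k)$ satisfies
\begin{equation}\label{bellman}
\bP_k[x]=\min_v\big\{\bP_{k+1}[x+\tau b(x,v)]+\tau\bP_{k+1}[\sigma(x,v)]+\tau q(x,v)\big\},
\end{equation}
and \eqref{fb} selects the minimizer.

\begin{remark}\label{variant}
For $\eps=0$, formula \eqref{fb} and the equation for $P_k$ are those of \cite{Wang}. The equation for $\Pi_k$ in \cite{Wang} is ours with $P_{k+1}$ replaced by $P_k$ throughout that equation. It is written there after the change of control $v\mapsto v+(\h R+\h D^\top P_k\h D)^{-1}\h D^\top P_k\h Cx$, which removes a cross term. We call this scheme \emph{Wang's variant}.
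\end{remark}

The state and its Euler approximation differ in general by $O(\sqrt\tau)$. Their costs are closer on a class of controls containing all linear feedback controls. Define closed subspaces of $L^2(\cF_{t_k})$ by
\[
\cW_0=L^2(\cF_0),\qquad\cW_{k+1}=\cW_k\oplus\cW_k\,\Delta_{k+1}W.
\]
Let $\cU_\tau$ consist of the step controls such that the components of $u(t_k)$ lie in $\cW_k$ for each $k$. For these controls, the components of $x_\tau(t_k)$ also lie in $\cW_k$.

\begin{lemma}\label{cons}
Let $u\in\cU_\tau$, let $x$ and $x_\tau$ solve \eqref{sde} and \eqref{euler}, and put $\fm=\E|\xi|^2+\|u\|^2$. Then
\begin{gather}
\max_k\E|x(t_k)-x_\tau(t_k)|^2+\|x-x_\tau\|^2\le\cC\tau\fm,\label{strong}\\
|\cJ(\xi;u)-\cJ_\tau(\xi;u)|\le c_0\tau\fm.\label{weak}
\end{gather}
\end{lemma}

\begin{proof}
Put $a_k^2=\E|x(t_k)|^2+\E|u(t_k)|^2$, so that $\tau\sum_ka_k^2\le\cC\fm$. On $[t_k,t_{k+1}]$, the increment $d(t)=x(t)-x(t_k)$ satisfies
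\[
\|d(t)\|_2\le\cC\sqrt\tau\,a_k,\qquad\|\E_kd(t)\|_2\le\cC\tau a_k.
\]
The error $e_k=x(t_k)-x_\tau(t_k)$ obeys $e_0=0$ and
\begin{equation}\label{err}
e_{k+1}=e_k+\tau(Ae_k+\bar A\E e_k)+(Ce_k+\bar C\E e_k)\Delta_{k+1}W+r_k,
\end{equation}
where $r_k=\int_{t_k}^{t_{k+1}}(Ad+\bar A\E d)\rd t+\int_{t_k}^{t_{k+1}}(Cd+\bar C\E d)\rd W$. The conditional Cauchy--Schwarz inequality and It\^o's isometry give
\[
\|r_k\|_2\le\cC\tau a_k,\qquad\|\E_kr_k\|_2+\|\E_k(r_k\Delta_{k+1}W)\|_2\le\cC\tau^2a_k.
\]
Squaring \eqref{err} and using $\E\langle e_k,r_k\rangle=\E\langle e_k,\E_kr_k\rangle$, we get
\begin{equation}\label{stab}
\|e_{k+1}\|_2^2\le(1+\cC\tau)\|e_k\|_2^2+\cC\big(\|r_k\|_2^2+\tau^{-1}\|\E_kr_k\|_2^2\big).
\end{equation}
Discrete Gronwall's inequality and the bound on $d$ prove \eqref{strong}.

Let $\pi_k$ be the componentwise orthogonal projection onto $\cW_k$. It preserves expectations, and
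\[
\pi_{k+1}\varphi=\pi_k\E_k\varphi+\tau^{-1}\big(\pi_k\E_k(\varphi\Delta_{k+1}W)\big)\Delta_{k+1}W.
\]
Hence $\pi_ke_k$ satisfies \eqref{err} with the remainder $\pi_{k+1}r_k$. This remainder has norm at most $\cC\tau^{3/2}a_k$, and its conditional mean has norm at most $\cC\tau^2a_k$. Now \eqref{stab} gives $\|\pi_ke_k\|_2^2\le\cC\tau^2\fm$, and in particular $|\E e_k|^2\le\cC\tau^2\fm$. For symmetric $Y$ it follows that
\[
\big|\E Y[x(t_k)]-\E Y[x_\tau(t_k)]\big|=\big|2\E\langle Yx_\tau(t_k),\pi_ke_k\rangle+\E Y[e_k]\big|\le\cC|Y|\tau\fm.
\]
For $t\in[t_k,t_{k+1}]$ we also have
\[
\big|\E Y[x(t)]-\E Y[x(t_k)]\big|=\big|2\E\langle Yx(t_k),\E_kd(t)\rangle+\E Y[d(t)]\big|\le\cC|Y|\tau a_k^2.
\]
The same bounds hold for the quadratic forms of the means. The control terms of the two costs coincide, so \eqref{weak} follows.
\end{proof}

From now on, $\kappa=\max\{2,4c_0,4|\bA|\}$. The solvability in part (ii) of the next lemma is due to Sun \cite{Sun}. We include a proof because we need the bound to be independent of $\mu$.

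\begin{lemma}\label{ric}
{\rm(i)} If $\mu\ge\kappa\tau$, then \eqref{dre} is solvable, $W_k^1,W_k^2\ge\mu-c_0\tau>0$, and $\max_k|\bP_k|\le\cC$. Moreover,
\begin{equation}\label{dvalue}
\Pi_0[x_0]=\cJ_\tau(x_0;u_\tau)+\eps\|u_\tau\|^2.
\end{equation}

{\rm(ii)} If $\mu>0$, then the Riccati equation
\begin{equation}\label{re}
\bP'(t)[x]+\min_v\cH_0(\bP(t),\bP(t);x,v)=0\quad\forall\,x\in\R^{2n},\qquad\bP(T)=\bG,
\end{equation}
has a solution $\bP=\diag(P,\Pi)$ on $[0,T]$ with
\begin{equation}\label{Pbound}
|\bP(t)|\le\cC,\qquad\bR+\eps+\sum_i\bD_i^\top\bP(t)\bD_i\ge\mu.
\end{equation}
\end{lemma}

\begin{proof}
(i) By (H) and \eqref{weak},
\begin{equation}\label{dcoer}
\cJ_\tau(\xi;u)+\eps\|u\|^2\ge(\mu-c_0\tau)\|u\|^2-(M+c_0)\E|\xi|^2\qquad\forall\,u\in\cU_\tau.
\end{equation}
Suppose that $W^1_j,W^2_j>0$ for all $j>k$. For symmetric $Y$,
\[
\E Y[\bx_\tau(t_{j+1})]=\E\big(Y[\bx_\tau+\tau b(\bx_\tau,\bu)]+\tau Y[\sigma(\bx_\tau,\bu)]\big)(t_j).
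\]
By \eqref{bellman}, the regularized cost incurred from $t_{k+1}$ on under \eqref{fb} is therefore $\E\bP_{k+1}[\bx_\tau(t_{k+1})]$. Take $\xi=0$, use the zero control before $t_k$, put $u(t_k)=\zeta v+w$ with $v,w\in\R^m$, and use \eqref{fb} afterwards. This control lies in $\cU_\tau$, and \eqref{dcoer} gives
\[
\tau\big(W_k^1[v]+W_k^2[w]\big)\ge(\mu-c_0\tau)\,\tau(|v|^2+|w|^2).
\]
Backward induction proves the solvability, the bound on $W^1_k,W^2_k$, and \eqref{dvalue}. Taking $\xi=\zeta y+y'$ with $y,y'\in\R^n$ and using \eqref{fb} throughout, we also get $\bP_0\ge-(M+c_0)$.

The choice $v=0$ in \eqref{bellman} and Gronwall's inequality give $\bP_k\le\cC$. The same choice then gives
\[
\bP_k\le(I+\tau\bA)^\top\bP_{k+1}(I+\tau\bA)+\cC\tau.
\]
Since $\tau|\bA|\le1/2$, a bound $\bP_k\ge-a$ with $a\ge0$ implies $\bP_{k+1}\ge-(1+\cC\tau)(a+\cC\tau)$. Forward induction yields $\bP_k\ge-\cC$.

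(ii) Fix $\mu$ and let $\tau\to0$. Put $\mathcal R(Y)[x]=\min_v\cH_0(Y,Y;x,v)$. By (i),
\begin{equation}\label{onestep}
\bP_k=\bP_{k+1}+\tau\mathcal R(\bP_{k+1})+O_\mu(\tau^2),
\end{equation}
and the linear interpolants of $(\bP_k)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly. Its limit satisfies \eqref{re} and \eqref{Pbound}.
\end{proof}

\section{Rates of the regularized discretization for Problem (MF-LQ)}\label{rate}

By \eqref{weak} and \eqref{dvalue}, the true cost of $u_\tau$ is controlled by the discrete value $\Pi_0[x_0]$. Our main task is to bound this value from above. Up to and including Proposition \ref{oracle}, we assume that $\mu\ge\kappa\tau$.

For $\theta\in[0,\tau]$ and $\lambda\in(0,1]$, consider the shifted Riccati equation
\begin{equation}\label{shift}
\left\{\begin{aligned}
&S'(t)[x]+\min_v\cH_\lambda(S(t),S(t+\theta);x,v)=0&&\forall\,t\in[0,T],\ x\in\R^{2n},\\
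&S(t)=\bG&&\forall\,t\ge T.
\end{aligned}\right.
\end{equation}
The expression under the minimum equals $L[x]+2\langle Hx,v\rangle+\Gamma[v]$, where
\begin{gather*}
L(t)=S(t)\bA+\bA^\top S(t)+\sum_i\bC_i^\top S(t+\theta)\bC_i+\bQ+\lambda,\\
H(t)=\bB^\top S(t)+\sum_i\bD_i^\top S(t+\theta)\bC_i,\qquad
\Gamma(t)=\bR+\eps+\lambda+\sum_i\bD_i^\top S(t+\theta)\bD_i.
\end{gather*}
Solutions are required to satisfy $\Gamma>0$. Put $K=-\Gamma^{-1}H$ and $\Psi=H^\top\Gamma^{-1}H\ge0$, and set $\Psi=L=0$ on $(T,\infty)$. Then $S'=\Psi-L$ for all $t\ge0$ with $t\ne T$.

\begin{lemma}\label{exist}
There is $c_1>0$ such that, for $\theta\in[0,\tau]$ and $c_1\tau\le\lambda\le1$, equation \eqref{shift} has a unique solution $S=S^{\theta,\lambda}$. It satisfies
\begin{gather}
\bP\le S,\qquad|S|+|L|+|H|+|\Gamma|\le\cC,\qquad\Gamma\ge\mu+\lambda/2\qquad\text{on }[0,T],\label{Sb}\\
S(t')\ge S(t)-\cC(t'-t)\quad(0\le t\le t'),\qquad\int_0^T|\Psi|\rd t\le\cC.\label{Smon}
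\end{gather}
For fixed $\mu$, the map $(\theta,\lambda)\mapsto S^{\theta,\lambda}\in C^1([0,T])$ is Lipschitz continuous.
\end{lemma}

\begin{proof}
Extend $\bP$ by $\bG$ beyond $T$. Taking $v=0$ in \eqref{re} shows that $\bP'\ge-\cC$, so $\bP(t+\theta)\ge\bP(t)-\cC\tau$. For $c_1$ large we deduce, for all $x,v$,
\begin{equation}\label{sub}
\bP'(t)[x]+\cH_\lambda(\bP(t),\bP(t+\theta);x,v)\ge0,\qquad
\bR+\eps+\lambda+\sum_i\bD_i^\top\bP(t+\theta)\bD_i\ge\mu+\frac\lambda2.
\end{equation}

Since $\Gamma(T)>0$, equation \eqref{shift} has a unique local solution backward from $T$. It can be continued while $S$ and $\Gamma^{-1}$ stay bounded; for $\theta>0$ this is the method of steps. Suppose that it exists on $[t_*,T]$, and put $Y=S-\bP$. Subtracting \eqref{sub} from \eqref{shift} at $v=Kx$ gives
\[
Y'(t)[x]+2\langle Y(t)x,b(x,Kx)\rangle+Y(t+\theta)[\sigma(x,Kx)]\le0.
\]
Integrating along $y'=b(y,Ky)$, $y(t)=x$, we find
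\[
Y(t)[x]\ge\int_t^TY(r+\theta)[\sigma(y,Ky)(r)]\rd r.
\]
Let $\omega(t)$ be the supremum over $r\ge t$ of the norm of the negative part of $Y(r)$. Since $K$ is bounded on $[t_*,T]$, $\omega(t)$ is at most a constant times $\int_t^T\omega\rd r$. Hence $\omega=0$ and $S\ge\bP$. The second inequality in \eqref{sub} now gives $\Gamma\ge\mu+\lambda/2$.

From $S'\ge-L$ we obtain, with $y(r)=e^{(r-t)\bA}x$,
\[
S(t)[x]\le\bG[y(T)]+\int_t^T\big(S(r+\theta)[\sigma(y(r),0)]+(\bQ+\lambda)[y(r)]\big)\rd r.
\]
Gronwall's inequality for the positive part gives $S\le\cC$. Thus the solution is global and \eqref{Sb} holds. Both assertions in \eqref{Smon} follow from $S'=\Psi-L$ and $\Psi\ge0$, the second by integrating the trace.

Finally, on the set described by \eqref{Sb}, $\Psi-L$ is a bounded Lipschitz function of $(S(t),S(t+\theta),\lambda)$, with constants depending on $\mu$. Gronwall's inequality gives the last assertion.
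\end{proof}

Equation \eqref{shift} corresponds to a system in which the noise reaches the state with delay $\theta$. Let $W_1,W_2$ be independent Brownian motions on an auxiliary probability space. Put $\bx_0=(0,x_0)$, and define $X$ by the linear equation
\begin{equation}\label{delay}
\left\{\begin{aligned}
&\rd X(t)=b(X(t),U(t))\rd t+\sum_is_i(t-\theta)\rd W_i(t),\qquad X(0)=\bx_0,\\
&U=KX,\qquad s(t)=\sigma(X(t),U(t))\ \ (t\ge0),\qquad s(t)=0\ \ (t<0).
\end{aligned}\right.
\end{equation}
Let $\nu(t)=\E|X(t)|^2+\E|U(t)|^2$ for $t\in[0,T]$, and $\nu(t)=0$ for $t<0$.

The following estimate is the core of the paper. The pointwise bound $|\Psi|\le\cC/\mu$ would give it only with $\eta=1$, which is useless when $\mu$ is of order $\tau$. The proof uses a logarithmic determinant as a potential, a device familiar from least squares estimation \cite{LW}. Here it is applied successively to different scales of the spectrum of $\Gamma$.

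\begin{lemma}\label{key}
For each $\eta\in(0,1)$ there is $\cC_\eta$ such that, if $\theta\in[0,\tau]$ and $\max\{c_1,\cC_\eta\mu^{-\eta}\}\tau\le\lambda\le1$, then
\[
\E\int_0^T\Psi(t+\theta)[s(t)]\rd t\le\cC_\eta\,\mu^{-\eta}\Big(|x_0|^2+\int_0^T\nu\rd t\Big).
\]
\end{lemma}

\begin{proof}
Put $\fm=|x_0|^2+\int_0^T\nu\rd t$ and $\bar\nu(t)=\nu(t)+\nu(t-\theta)$. By \eqref{delay}, $\sup_t\E|X(t)|^2\le\cC\fm$. For $\rho\ge0$ define
\[
g_\rho(t,x)=\min_v\big\{\cH_\lambda(S(t),S(t+\theta);x,v)+\rho|v|^2\big\}=L[x]-(\Gamma+\rho)^{-1}[Hx].
\]
At $x=X$ the minimizer is $U_\rho=-(\Gamma+\rho)^{-1}HX=(\Gamma+\rho)^{-1}\Gamma U$, so $|U_\rho|\le|U|$. Set
\[
e_\rho(t)=\E g_\rho(t,X(t)),\qquad f_\rho(t)=\E\Psi(t+\theta)[\sigma(X(t),U_\rho(t))],\qquad F_\rho=\int_0^Tf_\rho\rd t,
\]
with $f_\rho(t)=0$ for $t<0$. We must estimate $F_0$, which is finite because $\mu>0$. Put
\[
z(t)=\int_{t-\theta}^tf_0\rd r,\qquad E_\rho=e_\rho-e_0+z\ge0,\qquad\fn=\fm+\theta F_0/\lambda.
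\]
Note that $\int_0^Tz\rd t\le\theta F_0\le\fn$.

\medskip
\noindent{\bf(1).} We first show that
\begin{equation}\label{E}
E_\rho'\le f_\rho+\cC\bar\nu\ \text{ a.e.},\qquad E_\rho(0)\le\cC\fn,\qquad\int_0^TE_\rho\rd t\le\rho\fm+\theta F_0.
\end{equation}
Differentiating the minimum gives, for $t\ne T-\theta$,
\begin{align*}
\partial_tg_\rho(t,X)&=2\langle S'(t)X,b(X,U_\rho)\rangle+S'(t+\theta)[\sigma(X,U_\rho)],\\
\nabla_xg_\rho(t,X)&=2(LX+H^\top U_\rho).
\end{align*}
Although $S'$ may be large, we have $S'X=\Psi X-LX=-H^\top U-LX$. Hence $|S'X|+|\nabla_xg_\rho|\le\cC(|X|+|U|)$ by \eqref{Sb}. It\^o's formula now yields
\begin{equation}\label{eprime}
e_\rho'(t)=f_\rho(t)-\E\big(H^\top(\Gamma+\rho)^{-1}H\big)(t)[s(t-\theta)]+r_\rho(t),\qquad|r_\rho|\le\cC\bar\nu.
\end{equation}
The subtracted term is nonnegative, and for $\rho=0$ it equals $f_0(t-\theta)$. Therefore
\[
e_\rho'\le f_\rho+\cC\bar\nu,\qquad|(z-e_0)'|\le\cC\bar\nu.
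\]
This proves the first claim in \eqref{E}. Since $-e_0=\E\Gamma[U]-\E L[X]\le\cC\nu$, it also gives
\[
(z-e_0)(0)\le\frac1T\int_0^T(z-e_0)\rd t+\cC\fm\le\cC\fn.
\]
Together with $e_\rho(0)\le\cC|x_0|^2$, this is the second claim. The third follows from
\[
e_\rho-e_0=\E\big(\rho\Gamma(\Gamma+\rho)^{-1}\big)[U]\le\rho\nu.
\]

\medskip
\noindent{\bf(2).} Let $\Lambda\ge1$ and $0\le\tilde\rho\le\rho\le\Lambda(\tilde\rho+\mu)$. We claim that
\begin{equation}\label{scale}
F_{\tilde\rho}\le\big(2+4m\log(1+\Lambda)\big)F_\rho+\cC\Lambda\fn.
\end{equation}
Define
\[
\Theta=(\Gamma+\tilde\rho)^{-1}-(\Gamma+\rho)^{-1}\ge0,\qquad
\Xi(t)=\sum_i\bD_i^\top\Psi(t+\theta)\bD_i\ge0,\qquad\chi=\tr(\Theta\Xi)\ge0.
\]
We have $U_{\tilde\rho}-U_\rho=-\Theta HX$. For any vector $y$,
\[
\Xi[\Theta y]=(\Theta^{1/2}\Xi\Theta^{1/2})[\Theta^{1/2}y]\le\chi\,\Theta[y].
\]
Moreover $\E\Theta[HX]=e_\rho-e_{\tilde\rho}\le E_\rho$. Consequently,
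\begin{equation}\label{frho}
f_{\tilde\rho}\le2f_\rho+2\E\,\Xi[\Theta HX]\le2f_\rho+2\chi E_\rho.
\end{equation}

To integrate the last term, put $\ell=\log\det(\Gamma+\rho)-\log\det(\Gamma+\tilde\rho)$. The matrix $\Gamma$ has size $2m$ and $\Gamma\ge\mu$, so
\[
0\le\ell\le2m\log(1+\Lambda).
\]
Further, $\ell'=-\tr(\Theta\Gamma')$, $|\Gamma'-\Xi|\le\cC$ and $\Theta\le(\tilde\rho+\mu+\lambda/2)^{-1}$. Thus
\[
\chi\le-\ell'+\frac{\cC}{\tilde\rho+\mu+\lambda}\qquad\text{a.e.}
\]
We multiply by $E_\rho\ge0$, integrate by parts, drop the term $-\ell(T)E_\rho(T)\le0$, and use \eqref{E}:
\begin{align*}
\int_0^T\chi E_\rho\rd t
&\le\ell(0)E_\rho(0)+\int_0^T\ell E_\rho'\rd t+\cC\,\frac{\rho\fm+\theta F_0}{\tilde\rho+\mu+\lambda}\\
&\le2m\log(1+\Lambda)\,(F_\rho+\cC\fn)+\cC\Lambda\fn.
\end{align*}
With \eqref{frho} and $\log(1+\Lambda)\le\Lambda$, this proves \eqref{scale}.

\medskip
\noindent{\bf(3).} For $\rho=2$ we have $|U_2|\le\cC|X|$, so $F_2\le\cC\fm$ by \eqref{Smon}. Choose
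\[
J=\lceil2/\eta\rceil,\qquad\Lambda=(2/\mu)^{1/J},\qquad\rho_j=2\Lambda^{-j}\ \ (0\le j<J),\qquad\rho_J=0.
\]
Since $\rho_{J-1}=\Lambda\mu$, estimate \eqref{scale} applies to every pair $(\tilde\rho,\rho)=(\rho_{j+1},\rho_j)$. After $J$ steps,
\[
F_0\le\cC_\eta\Lambda(1+\log\Lambda)^J\fn\le\cC_\eta\Lambda^2\fn\le\cC'_\eta\,\mu^{-\eta}\big(\fm+\tau F_0/\lambda\big).
\]
If $\lambda\ge2\cC'_\eta\tau\mu^{-\eta}$, the last term is absorbed by the left side.
\end{proof}

Next we compare the difference equation with \eqref{shift} for $\theta=\tau$.

\begin{lemma}\label{dom}
There is $c_2\ge c_1$ such that $\bP_k\le S^{\tau,\lambda}(t_k)$ for $k=0,\dots,N$, whenever $c_2\tau\le\lambda\le1$.
\end{lemma}

\begin{proof}
Write $S=S^{\tau,\lambda}$. Fix $k<N$ and put $S_+=S(t_{k+1})$ and $f(x,v)=S_+[\sigma(x,v)]+q(x,v)$. By \eqref{bellman} and backward induction, it suffices to find, for each $x$, a vector $v$ with
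\begin{equation}\label{super}
S_+[x+\tau b(x,v)]+\tau f(x,v)\le S(t_k)[x].
\end{equation}
All integrals in this proof are over $[t_k,t_{k+1}]$. Let $y'=b(y,w)$ with $w=Ky$ and $y(t_k)=x$. Put
\[
v=\frac1\tau\int w\rd t,\qquad a^2=\int(|y|^2+|w|^2)\rd t.
\]
By \eqref{Smon}, $S(t+\tau)\ge S_+-\cC\tau$ on this interval. Integrating \eqref{shift} along $y$ gives
\begin{equation}\label{along}
S(t_k)[x]\ge S_+[y(t_{k+1})]+\int f(y,w)\rd t+(\lambda-\cC\tau)a^2.
\end{equation}
The equation for $y$ implies $\sup|y-x|\le\cC\sqrt\tau\,a$. It follows that $\sqrt\tau\,|x|\le\cC a$ and
\[
|y(t_{k+1})-x-\tau b(x,v)|=\Big|\int\bA(y-x)\rd t\Big|\le\cC\tau^{3/2}a.
\]
Hence
\[
\big|S_+[y(t_{k+1})]-S_+[x+\tau b(x,v)]\big|+\int|f(y,w)-f(x,w)|\rd t\le\cC\tau a^2.
\]
Since $S_+\ge\bP(t_{k+1})$, the function $f(x,\cdot)$ is convex by \eqref{Pbound}. Jensen's inequality gives $\int f(x,w)\rd t\ge\tau f(x,v)$. Inserting these estimates into \eqref{along} proves \eqref{super} for $c_2$ large.
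\end{proof}

We can now compare the discrete value with the cost of an arbitrary admissible control.

\begin{proposition}\label{oracle}
Assume {\rm(H)} and $\mu\ge\kappa\tau$. For all $\eta\in(0,1)$, $x_0\in\R^n$ and $u\in\cU$,
\begin{equation}\label{or}
\begin{aligned}
\cJ(x_0;u_\tau)+(\eps-c_0\tau)\|u_\tau\|^2-c_0\tau|x_0|^2&\le\Pi_0[x_0]\\
&\le\cJ(x_0;u)+\eps\|u\|^2+\cC_\eta\tau\mu^{-\eta}\big(|x_0|^2+\|u\|^2\big).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
The first inequality follows from \eqref{weak} and \eqref{dvalue}, since $u_\tau\in\cU_\tau$.

For the second, put $\gamma=c_\eta\tau\mu^{-\eta}$, with a large constant $c_\eta$ to be chosen. If $\gamma>1/2$, the claim follows from $\Pi_0\le\cC$ and $\cJ(x_0;u)\ge-M|x_0|^2$. So let $\gamma\le1/2$. For $\theta\in[0,\tau]$ define
\[
\lambda(\theta)=(2-\theta/\tau)\gamma\in[\gamma,1],\qquad S_\theta=S^{\theta,\lambda(\theta)},\qquad\phi(\theta)=S_\theta(0)[\bx_0].
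\]
Since $\mu^{-\eta}\ge1/2$, Lemmas \ref{exist}--\ref{dom} apply for $c_\eta$ large. In particular, $\phi$ is Lipschitz continuous.

Fix $\theta<\tau$, and let $X,U,s,\nu$ be given by \eqref{delay} for $S_\theta$. For $\vartheta\in[\theta,\tau]$, It\^o's formula and a shift of time give
\[
\E\bG[X(T)]+\E\int_{T-\theta}^T\bG[s]\rd t-\phi(\vartheta)
=\E\int_0^T\big(S_\vartheta'[X]+2\langle S_\vartheta X,b(X,U)\rangle+S_\vartheta(t+\theta)[s]\big)\rd t.
\]
By \eqref{shift}, the right side is at least
\[
-\E\int_0^Tq(X,U)\rd t-\lambda(\vartheta)\int_0^T\nu\rd t-\E\int_0^T\big(S_\vartheta(t+\vartheta)-S_\vartheta(t+\theta)\big)[s]\rd t,
\]
with equality for $\vartheta=\theta$. Subtracting, we obtain for $\vartheta>\theta$
\[
\frac{\phi(\vartheta)-\phi(\theta)}{\vartheta-\theta}\le-\frac\gamma\tau\int_0^T\nu\rd t+\E\int_0^T\frac{S_\vartheta(t+\vartheta)-S_\vartheta(t+\theta)}{\vartheta-\theta}[s]\rd t.
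\]
Let $\vartheta\downarrow\theta$. By Lemma \ref{exist}, the matrix quotient stays bounded and converges to $S_\theta'(t+\theta)=(\Psi-L)(t+\theta)$ for $t\ne T-\theta$. Lemma \ref{key} then gives, for almost every $\theta$,
\[
\phi'(\theta)\le\big(\cC-c_\eta\mu^{-\eta}\big)\int_0^T\nu\rd t+\cC_\eta\mu^{-\eta}\Big(|x_0|^2+\int_0^T\nu\rd t\Big).
\]
The constants $\cC$ and $\cC_\eta$ here do not depend on $c_\eta$. We fix $c_\eta$ so large that the total coefficient of $\int_0^T\nu\rd t$ is nonpositive. Integrating in $\theta$ and using Lemma \ref{dom}, we arrive at
\[
\Pi_0[x_0]=\bP_0[\bx_0]\le\phi(\tau)\le\phi(0)+\cC_\eta\tau\mu^{-\eta}|x_0|^2.
\]
Finally, \eqref{square} with $Y=S_0$ and $\lambda=2\gamma$ gives
\[
\phi(0)\le\cJ(x_0;u)+\eps\|u\|^2+2\gamma(\|x\|^2+\|u\|^2).
\]
Together with \eqref{apriori}, this completes the proof.
\end{proof}

We come to the main result.

\begin{theorem}\label{main}
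Assume {\rm(H)}. Let $x_0\in\R^n$ and $\eta\in(0,1)$, and let $(x_\tau,u_\tau)$ be given by \eqref{euler}--\eqref{fb} with $\xi=x_0$. The scheme is well defined in each of the following cases. When $(x^*,u^*)$ is an optimal pair, write $\fm^*=|x_0|^2+\|u^*\|^2$.
\begin{enumerate}[\rm(i)]
\item Let $\eps=\kappa\tau\le1$. If Problem {\rm(MF-LQ)} has an optimal pair $(x^*,u^*)$, then
\begin{equation}\label{r1}
\cJ(x_0;u_\tau)-V(x_0)+\big|\Pi_0[x_0]-V(x_0)\big|\le\cC_\eta\tau^{1-\eta}\fm^*.
\end{equation}
If in addition $Q,\h Q,R,\h R,G,\h G\ge0$, then
\begin{equation}\label{r1b}
\cQ(x^*-x_\tau,\,u^*-u_\tau)\le\cC_\eta\tau^{1-\eta}\fm^*.
\end{equation}

\item Let $\eps=\tau^\alpha\ge\kappa\tau$ with a fixed $\alpha\in(0,1)$, and let $\tau\to0$. Then $\cJ(x_0;u_\tau)\to V(x_0)$. If an optimal control exists, $u_\tau$ converges strongly in $\cU$ to the optimal control of least norm. Otherwise $\|u_\tau\|\to\infty$.

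\item Let $\delta>0$, $\eps=0$ and $\tau\le\delta/\kappa$. Then
\begin{equation}\label{r3}
\|u^*-u_\tau\|^2+\max_{k\le N}\E|x^*(t_k)-x_\tau(t_k)|^2\le\cC_\eta\frac{\tau}{\delta^{1+\eta}}\fm^*\le\cC_\eta\frac{\tau}{\delta^{2+\eta}}|x_0|^2.
\end{equation}

\item Let $\delta>0$ and $\eps=0$. There are $\tau_\delta>0$ and $\cC_\delta$ such that, for $\tau\le\tau_\delta$ and the continuous version of $u^*$,
\begin{equation}\label{r4}
\left\{\begin{aligned}
&\max_{k\le N}\big(|P(t_k)-P_k|+|\Pi(t_k)-\Pi_k|\big)\le\cC_\delta\tau,\\
&\max_{k\le N}|\E x^*(t_k)-\E x_\tau(t_k)|+\max_{k<N}|\E u^*(t_k)-\E u_\tau(t_k)|\le\cC_\delta\tau|x_0|,\\
&\max_{k\le N}\E|x^*(t_k)-x_\tau(t_k)|^2+\max_{k<N}\E|u^*(t_k)-u_\tau(t_k)|^2\le\cC_\delta\tau|x_0|^2.
\end{aligned}\right.
\end{equation}
This part also holds for Wang's variant.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i)--(iii) the scheme is well defined by Lemma \ref{ric}. In (i) and (ii) we use (H) with $\delta=0$, so that $\mu=\eps$.

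\medskip
\noindent{\bf(1).} Take $u=u^*$ and $\mu=\eps=\kappa\tau$ in \eqref{or}. Since $\kappa-c_0\ge1$,
\begin{equation}\label{step1}
\cJ(x_0;u_\tau)-V(x_0)+\tau\|u_\tau\|^2\le\cC_\eta\tau^{1-\eta}\fm^*.
\end{equation}
We also get $-c_0\tau|x_0|^2\le\Pi_0[x_0]-V(x_0)\le\cC_\eta\tau^{1-\eta}\fm^*$. This proves \eqref{r1}.

For nonnegative weights, $\cQ^{1/2}$ is a seminorm. Let $x$ solve \eqref{sde} with $\xi=x_0$ and the control $u_\tau$. Then
\[
\cQ(x^*-x_\tau,u^*-u_\tau)\le2\cJ(0;u^*-u_\tau)+2\cQ(x-x_\tau,0).
\]
By \eqref{strong}, the last term is at most $\cC\tau(|x_0|^2+\|u_\tau\|^2)$. Hence \eqref{r1b} follows from \eqref{gap} and \eqref{step1}.

\medskip
\noindent{\bf(2).} Apply \eqref{or} with $\eta$ so small that $\alpha(1+\eta)<1$. For each fixed $u\in\cU$,
\begin{equation}\label{step2}
\cJ(x_0;u_\tau)+\eps(1-o(1))\|u_\tau\|^2\le\cJ(x_0;u)+\eps\|u\|^2+o(\eps).
\end{equation}
Thus $\cJ(x_0;u_\tau)\to V(x_0)$. The functional $\cJ(x_0;\cdot)$ is convex and continuous, hence weakly lower semicontinuous. Every weak limit of a subsequence of $(u_\tau)$ is therefore optimal. If no optimal control exists, it follows that $\|u_\tau\|\to\infty$.

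Otherwise, the optimal controls form a closed convex set, which has a unique element $u^\dagger$ of least norm. Taking $u=u^\dagger$ in \eqref{step2} gives $\limsup\|u_\tau\|\le\|u^\dagger\|$. Hence $u^\dagger$ is the only weak limit point, and the convergence is strong.

\medskip
\noindent{\bf(3).} Now $\mu=\delta$. By \eqref{gap} and \eqref{or},
\[
\delta\|u_\tau-u^*\|^2\le c_0\tau\|u_\tau\|^2+\cC_\eta\tau\delta^{-\eta}\fm^*\le2c_0\tau\|u_\tau-u^*\|^2+\cC_\eta\tau\delta^{-\eta}\fm^*.
\]
Since $2c_0\tau\le\delta/2$, the estimate for the control follows. By \eqref{apriori} and \eqref{strong}, the squared error of the state is at most $\cC\|u_\tau-u^*\|^2+\cC\tau\fm^*$. The second inequality in \eqref{r3} follows from
\[
\delta\|u^*\|^2\le\cJ(x_0;0)+M|x_0|^2\le\cC|x_0|^2.
\]

\medskip
\noindent{\bf(4).} This is the classical argument for one-step methods. By \eqref{Pbound}, there is $r_\delta\in(0,1]$ such that $\bR+\sum_i\bD_i^\top Y\bD_i\ge\delta/2$ on each ball $|Y-\bP(t)|\le r_\delta$. On these balls $\mathcal R$ is bounded and Lipschitz with constant $\cC_\delta$. In particular, the exact values $\bP(t_k)$ satisfy \eqref{onestep}.

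Put $d_k=|\bP_k-\bP(t_k)|$. If $d_{k+1}\le r_\delta$ and $\tau$ is small, then $W^1_k,W^2_k\ge\delta/4$ and \eqref{onestep} holds. The same is true for Wang's variant, because $P_k-P_{k+1}=O_\delta(\tau)$ and $P$ enters the equation for $\Pi_k$ only through the bracket multiplied by $\tau$. Hence
\[
d_k\le(1+\cC_\delta\tau)d_{k+1}+\cC_\delta\tau^2.
\]
For small $\tau$, backward induction from $d_N=0$ gives $d_k\le\cC_\delta\tau\le r_\delta$ for all $k$. This is the first line of \eqref{r4}.

Let $K(t)x$ now denote the minimizer in \eqref{re}. The gain $K$ is Lipschitz in $t$, and $\bu^*=K\bx^*$ by \eqref{square}. Formula \eqref{fb} reads $\bu_\tau(t_k)=K_k\bx_\tau(t_k)$, where $|K_k-K(t_k)|\le\cC_\delta\tau$. The error $e_k=\bx^*(t_k)-\bx_\tau(t_k)$ therefore satisfies
\[
e_{k+1}=e_k+\tau b(e_k,K_ke_k)+(\sigma_1+\sigma_2)(e_k,K_ke_k)\Delta_{k+1}W+r_k.
\]
Within a step, the increments of $\bx^*$ have $L^2$ norm at most $\cC_\delta\sqrt\tau|x_0|$, and their conditional means have $L^2$ norm at most $\cC_\delta\tau|x_0|$. Thus
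\[
\|r_k\|_2\le\cC_\delta\tau|x_0|,\qquad\|\E_kr_k\|_2\le\cC_\delta\tau^2|x_0|.
\]
Squaring as in \eqref{stab} gives $\|e_k\|_2^2\le\cC_\delta\tau|x_0|^2$. Taking expectations instead gives
\[
|\E e_{k+1}|\le(1+\cC_\delta\tau)|\E e_k|+\cC_\delta\tau^2|x_0|,
\]
so $|\E e_k|\le\cC_\delta\tau|x_0|$. The estimates for the controls follow from $\bu^*(t_k)-\bu_\tau(t_k)=K_ke_k+(K(t_k)-K_k)\bx^*(t_k)$.
\end{proof}

The theorem leads to Algorithm \ref{alg}, which needs the same amount of work as the algorithm of \cite{Wang}.

\begin{algorithm}[ht]
\caption{Regularized Riccati scheme for Problem (MF-LQ)}\label{alg}
\begin{enumerate}[1.]
\item Choose $\tau\le1/\kappa$ and $\eps=\kappa\tau$. If (H) is known to hold with $\delta\ge\kappa\tau$, one may take $\eps=0$. To approximate the optimal control of least norm, take $\eps=\tau^\alpha\ge\kappa\tau$ with $\alpha\in(0,1)$.
\item Solve \eqref{dre} backward in time.
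\item Compute $\E x_\tau$ and $\E u_\tau$ from the expectations of \eqref{euler} and \eqref{fb}.
\item Simulate $x_\tau$ and $u_\tau$ by \eqref{euler} and \eqref{fb}.
\end{enumerate}
\end{algorithm}

\begin{remark}
(1) The control $u_\tau$ depends on $W$ only. By part (ii), $V(x_0)$ is therefore also the infimum over controls adapted to the Brownian filtration. An optimal control in that smaller class is thus optimal in $\cU$, and the theorem applies to it.

(2) Under the assumption of \cite{Wang}, both schemes are well defined for every $\tau$, and only finitely many meshes have $\tau>\tau_\delta$. Part (iv) thus contains the main theorem of \cite{Wang}, and removes the condition $C=\bar C=0$ from its first order estimate.

(3) Suppose that $Q,\h Q>0$, $G,\h G\ge0$ and $R=\bar R=0$. If an optimal pair exists, \eqref{r1b} gives $\|x^*-x_\tau\|^2=O(\tau^{1-\eta})$, although the control carries no cost.

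(4) Part (ii) is a discrete counterpart of \cite[Theorem 3.2]{Sun}. Once \eqref{or} is known, its proof is the usual argument for Tikhonov regularization \cite{EHN}. We claim no rate in (ii), and we do not track the dependence on $\delta$ in (iv).
\end{remark}

We close with four examples. Coefficients that are not mentioned vanish, and (H) holds with $M=0$ in each case.

\begin{example}[The regularization cannot be omitted]
Let $n=3$, $m=1$, $T=2$, $x_0=(1,0,0)^\top$, $G=\diag(1,0,0)$ and
\[
A=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
\bar B=\begin{pmatrix}1\\-2\\2\end{pmatrix},\qquad
\bar D=\begin{pmatrix}1\\-1\\0\end{pmatrix}.
\]
With $w=\E u$,
\[
\cJ(x_0;u)=\Big(1+\int_0^2(t-1)^2w\rd t\Big)^2+\int_0^2(t-1)^2w^2\rd t.
\]
The constant control $u^*=-3/5$ is optimal, and $V(x_0)=3/5$. On the other hand,
\[
\cJ_\tau(x_0;u)=\Big(1+\tau\sum_k\big((t_{k+1}-1)^2-\tau(2-t_{k+1})\big)w(t_k)\Big)^2+\tau\sum_k(t_{k+1}-1)^2w(t_k)^2.
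\]
For even $N$, this vanishes exactly when $w=\tau^{-2}\mathbf 1_{[1-\tau,1)}$. So the unregularized discrete value is $0$, and each discrete minimizer has true cost at least $1/(3\tau)$. With $\eps=\kappa\tau$, estimate \eqref{r1} applies.
\end{example}

\begin{example}[The condition $\delta+\eps\gtrsim\tau$ is needed]
Let $n=m=1$, $T=3$, $A=-1$, $D=G=1$ and $R=\delta-e^{-6}$. Then
\[
\cJ(\xi;u)=e^{-6}\E\xi^2+\int_0^3\big(e^{2t-6}-e^{-6}+\delta\big)\E u^2\rd t\ge\delta\|u\|^2,
\]
and $u^*=0$ is optimal. In $\cJ_\tau+\eps\|u\|^2$, the coefficient of $\tau\E u(0)^2$ is
\[
(1-\tau)^{2(N-1)}-e^{-6}+\mu=\mu-e^{-6}\tau+O(\tau^2).
\]
If $\mu\le e^{-6}\tau/2$ and $\tau$ is small, the discrete problem is unbounded below.
\end{example}

\begin{example}[The powers of $\delta$ in \eqref{r3}]
We modify the example of \cite{Wang}. Let $n=m=T=x_0=1$, $\bar B=\bar D=Q=\bar G=1$, $\bar Q=-1$ and $R=\delta\in(0,1]$. With $w=\E u$,
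\[
\cJ(1;u)=\int_0^1(\delta+1-t)w^2\rd t+\delta\|u-w\|^2+\Big(1+\int_0^1w\rd t\Big)^2.
\]
Hence $u^*(t)=-a/(\delta+1-t)$ with $a=(1+\log(1+1/\delta))^{-1}$, and $\fm^*\le1+a^2/\delta\le\cC a^2/\delta$. Take $N=\lceil\kappa/\delta\rceil$, so that $\delta/(2\kappa)\le\tau\le\delta/\kappa$. On the last step, $|(u^*)'|\ge a/(4\delta^2)$. Every step control $v$ therefore satisfies
\[
\|u^*-v\|^2\ge\frac{a^2\tau^3}{192\,\delta^4}\ge\frac{a^2}{768\kappa^2}\,\frac{\tau}{\delta^2}\ge\frac1\cC\,\frac\tau\delta\,\fm^*.
\]
Letting $\delta\to0$, we see that neither bound in \eqref{r3} holds with $\eta<0$.
\end{example}

\begin{example}[The exponent in \eqref{r1}]
Let $n=m=T=x_0=1$, $B=D=1$ and $R=-1$. For $p\in(0,1]$, let
\[
P'=\frac{P^2}{P-1},\qquad P(0)=1+p,\qquad G=P(1).
\]
Since $P'\ge4$ and $(\log P+1/P)'=1$, we have $5\le G\le2e^2$. The data are thus bounded uniformly in $p$. With $K=-P/(P-1)$, completion of squares gives
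\begin{equation}\label{ex4}
\cJ(\xi;u)=P(0)\E\xi^2+\E\int_0^1(P-1)(u-Kx)^2\rd t.
\end{equation}
So the cost is nonnegative, it is uniformly convex for each fixed $p$, and $u^*=Kx^*$.

From $(\E|x^*|^2)'=(2K+K^2)\E|x^*|^2$ and $P''=-(2K+K^2)P'$, the product $P'\E|x^*|^2$ equals the constant $h=P'(0)\ge4$. Since $(P-1)K^2=P'$, it follows that
\[
\E|u^*|^2=\frac h{P-1}=\frac{hP'}{P^2},\qquad\fm^*\le1+h\le2h.
\]
Let $v_\tau$ be any adapted step controls. On the $k$th step, the conditional variance of $v_\tau-Kx$ given $\cF_{t_k}$ is $K^2(t-t_k)v_\tau^2$. By \eqref{ex4},
\[
\frac{\cJ(1;v_\tau)-V(1)}{\tau}\ge\sum_k\int_{t_k}^{t_{k+1}}\frac{t-t_k}\tau\,P'\,\E v_\tau^2\rd t.
\]
Along any sequence $\tau\to0$ on which the left side is bounded, $v_\tau\to u^*$ in $\cU$ by \eqref{gap}. Then $\E v_\tau^2\to\E|u^*|^2$ in $L^1(0,1)$, while the factor $(t-t_k)/\tau$ converges weakly-$*$ to $1/2$. Therefore
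\[
\liminf_{\tau\to0}\frac{\cJ(1;v_\tau)-V(1)}{\tau}\ge\frac h2\int_0^1\frac{P'}{P-1}\rd t\ge\frac{\fm^*}{4}\log\frac4p.
\]
For fixed $p$, no step controls achieve a cost error $o(\tau)$. Letting $p\to0$ shows, moreover, that \eqref{r1} is false with $\eta=0$ and a constant depending only on the bounds for the data, for any method that produces adapted step controls on this mesh. We do not know whether $\tau^{-\eta}$ can be replaced by a power of $\log(1/\tau)$.
\end{example}

\end{document}
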